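# Task-Level Learning Control Under an Antipodal Condition, and the Price of Redundant Inputs and Outputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown nonlinear system receives an arbitrary sequence of tasks, and in each trial the controller tries to bring the output to zero. This paper studies how many trials must fail. We assume that one of $N$ known continuous models describes the system to within $\Delta$, and that in each model large opposite inputs give well separated outputs. With $r>0$ more inputs than outputs, this is required only in a cone of aperture $\alpha$ around a model-dependent subspace of codimension $r$. The models need not be smooth, monotone, or invertible, and no excitation is assumed.**

**For $r\ge0$, we give a deterministic algorithm whose control error is at most $2\Delta$, and at most the error of any given continuous predictor, on all but $C\log_2N$ trials. The best dimension-independent constant $C$ is exactly one for $r=0$. It is finite for every $r>0$ and grows as $2^{\Theta(r^2/\alpha^2)}$ for $r\ge3$ and small $\alpha$. With one more output than inputs, no such constant exists, even if zero output is reachable. The bounds count trials, not computations. As an application, we obtain bounded states and logarithmic regret for fully actuated systems with bounded disturbances, under linear growth, Lipschitz dependence on the parameters, and a condition of the same antipodal type.**

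***Index Terms*—Adaptive control, Borsuk–Ulam theorem, learning control, mistake bounds, parametric nonlinear least squares, redundancy.**

## I. Introduction

In task-level learning [1], a machine improves by performing the tasks that it is asked to perform. Gorinevsky [9] formulated this as on-line parametric nonlinear least square optimization. Trial $k$ produces the output

$$Y^{(k)}=f(U^{(k)},p^{(k)})+w^{(k)},\qquad U^{(k)}\in\mathbb R^{N_U},\quad Y^{(k)}\in\mathbb R^{N_Y}.\tag{1}$$

The mapping $f$ is unknown, and $w^{(k)}$ is a disturbance. The task $p^{(k)}$ is announced before the input $U^{(k)}$ is chosen, but the controller cannot choose it. We consider the unregularized problem, in which the aim is to make $\|Y\|$ small and zero output is reachable.

*On-Line Parametric Learning Problem:* Choose the inputs so that, for every task sequence, $\|Y^{(k)}\|$ exceeds the level set by noise and modeling error on as few trials as possible.

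The algorithm of [9] fits a model to the data and takes Levenberg–Marquardt steps on that model. Its convergence proof needs small initial errors and persistent excitation. Yet the method is intended for arbitrary task sequences, and the arm simulation in [9] starts from the zero model. This raises the question of when learning is possible with neither assumption, and at what cost.

Predicting $Y^{(k)}$ after $U^{(k)}$ has been chosen needs no excitation [4], [15]. Control is harder, because a model can predict every applied input correctly and still give no hint of how to reach the goal. Learning through a forward model [13] faces this difficulty, and failure of motor learning from large initial errors is studied in [21].

We resolve the question for families of $N$ models in which opposite inputs give different outputs, as specified in Section III-A. The answer is governed by

$$r=N_U-N_Y.\tag{2}$$

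The worst-case number of failures, over all dimensions and all such families, is as follows.

| System | Failures per unit of $\log_2N$ |
|---|---|
| $r=0$ | exactly $1$ |
| $r>0$, condition imposed on a cone of aperture $\alpha$ | finite; $2^{\Theta(r^2/\alpha^2)}$ for $r\ge3$, $\alpha\le1/110$ |
| $r<0$ | unbounded; at least exponential in $N_U$ |

For $r\ge0$, more is true. Outside this many exceptional trials, the control error is no larger than the prediction error of any continuous predictor chosen by the designer. Error bounds for such predictors thus become error bounds for control.

Earlier global results use other kinds of structure. Linear multivariable plants can be controlled without excitation [8]. The nonaffine learning controller of [7] handles varying tasks for scalar, linearly parameterized plants, given a ball of parameters on which the input gain never vanishes. The methods of [12] and [14] cover broad classes of nonlinear systems by applying the controller of one selected model. Section II-A shows that this principle can fail $N-1$ times in our setting. Regret logarithmic in the number of nonlinear models is obtained in [18] for more general costs than ours, under persistent excitation. The conversion theorem of [2] treats arbitrary task sequences by partitioning the task space, and requires Hölder dependence on the task.

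Our algorithm builds on the halving method [15]. The cost of interactive learning has general descriptions through the haystack dimension [3] and the decision–estimation coefficient [6], and reductions from decision making to prediction are developed in [6]. These theories leave the relevant quantity to be evaluated for each class. Connectedness of the query space is used to find bisecting queries in [20]. To our knowledge, the trial-by-trial comparison with prediction and the classification above are new.

Section II explains the idea in a special case. Section III presents the algorithm, and Section IV proves its convergence. Section V proves the lower bounds. Section VI applies the result to feedback control.

## II. Square Systems in the Absence of Noise

This section prepares the general argument. In Sections II-A and II-B, there is no noise, and the system is one of $N$ known homeomorphisms $f_j$ of $\mathbb R^n$. A model *survives* as long as it agrees with the data. Vector norms are Euclidean unless marked otherwise.

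### A. Certainty Equivalence

Take pairwise nonparallel unit vectors $v_1,\dots,v_N\in\mathbb R^2$ and the shears

$$f_j(U)=U-\max\{0,\,1-\operatorname{dist}(U,\mathbb Rv_j)/\delta\}\,v_j.\tag{3}$$

The only zero of $f_j$ is $v_j$. For small $\delta$, we have $f_i(v_j)=v_j$ whenever $i\ne j$. A controller that always applies the zero of a surviving model therefore discards one model per failure. However it selects that model, it can fail $N-1$ times.

### B. Majority Model

Suppose that at some input no output is predicted by a strict majority of the surviving models. Applying that input discards at least half of them.

Otherwise, the majority prediction $g(U)$ is defined everywhere. It is continuous, because finitely many closed sets cover $\mathbb R^n$ and $g$ equals one model on each. It is injective, because any two majorities share a model. It is proper, because $\|g\|\ge\min_j\|f_j\|$. Its image is therefore closed and, by invariance of domain, open. Hence $g$ has a zero. Applying that zero either succeeds or discards a majority.

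So at most $\log_2N$ trials fail. To allow noise, noninjective models, and redundant inputs, we need a quantitative form of this argument.

### C. An Antipodal Lemma

We use Borsuk's theorem [17, Ch. 2]: a continuous odd mapping from a sphere centered at the origin of $\mathbb R^n$ into $\mathbb R^n\setminus\{0\}$ is not homotopic to a constant in $\mathbb R^n\setminus\{0\}$. The following argument adapts the homotopy in the classical proof of invariance of domain [5, Ch. 1].

*Lemma 1:* Let $g$ be a continuous mapping from the ball $\|U\|\le R$ of $\mathbb R^n$ into $\mathbb R^n$. If $g$ has no zero, there are $U$ with $\|U\|=R$ and $t\in[0,1]$ such that

$$\|g(U)-g(-tU)\|\le\|g(0)\|.\tag{4}$$

*Proof:* On the sphere $\|U\|=R$, follow in turn the homotopies

$$g(\tau U),\qquad g(U)-\tau g(0),\qquad g(U)-g(-\tau U),\qquad 0\le\tau\le1.$$

They join a constant to an odd mapping, so one of them vanishes somewhere. The first does not. A zero of the second gives (4) with $t=0$. A zero of the third gives (4) with $t=\tau$. □

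## III. Basic Algorithm

### A. Assumptions

Tasks belong to an arbitrary set. Tasks and disturbances may depend on the past in any way, and the disturbance may also depend on the current input. The controller knows models $f_1,\dots,f_N$, positive numbers $R,b,\Delta$, and $\alpha\in(0,1]$. The numbers $R,b,\Delta$ may depend on the task. Let $\mathcal B=\{U:\|U\|\le R\}$.

- **A1)** The models are continuous in $U$. There is an index $j_*$ such that, on every trial with $U^{(k)}\in\mathcal B$,
$$\|Y^{(k)}-f_{j_*}(U^{(k)},p^{(k)})\|<\Delta.\tag{5}$$

- **A2)** For all $j$ and $p$, we have $\|f_j(0,p)\|\le b$. There is also a subspace $E_j(p)\subset\mathbb R^{N_U}$ of dimension $\min\{N_U,N_Y\}$ such that
$$\|f_j(U,p)-f_j(-tU,p)\|\ge b+9\Delta\tag{6}$$
whenever $\|U\|=R$, $\operatorname{dist}(U,E_j(p))\le\alpha R$, and $0\le t\le1$.

We call A2) the *antipodal condition*. It specifies no control direction. For $r\le0$, the subspace is the whole input space and $\alpha$ plays no role. For $r\ge0$, Lemma 1 applied on $E_j(p)$ shows that each model has a zero in $\mathcal B$.

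Here are two examples with $r\ge0$.

1. Let $f_j(U,p)=G_j(p)U+\phi_j(U,p)$, where $G_j(p)$ has full row rank and $\phi_j$ is continuous and $o(\|U\|)$ at infinity. Then A2) holds for any $\alpha<1$ and large $R$, with $E_j(p)$ the row space of $G_j(p)$. The function $\|f_j\|^2$ may have any number of local minima.

2. Let $f_j(\cdot,p)$ be $L$-Lipschitz, with $\|f_j(U,p)-f_j(U',p)\|\ge\sigma\|U-U'\|$ on $E_j(p)$. Projecting onto $E_j(p)$ bounds the left side of (6) below by $(1+t)R(\sigma\sqrt{1-\alpha^2}-L\alpha)$. Thus A2) holds with $\alpha=\sigma/(3L)$ and $R=2(b+9\Delta)/\sigma$.

A trial *fails* if $\|Y^{(k)}\|>2\Delta$.

### B. Prediction Bounds

The models may be coarse. Finer accuracy will come from a separate predictor, which we describe by the error that it can guarantee.

A function $\beta(U,y)\ge0$, continuous in $U$ for each $y$, is an *attainable bound* if the following holds. For every $U\in\mathcal B$ and every nonempty compact convex set $K\subset\mathbb R^{N_Y}$ of diameter at most $2\Delta$, there is $z\in K$ with

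$$\|y-z\|\le\beta(U,y)\quad\text{for all }y\in K.\tag{7}$$

The constant $2\Delta$ is attainable. For any continuous predictor $\hat f$, so is

$$\beta(U,y)=\|y-\hat f(U)\|,\tag{8}$$

with $z$ the projection of $\hat f(U)$ onto $K$. The predictor need not satisfy A2) or have a zero. It could be, for example, the radial basis function model of [9].

### C. Algorithm

Let $r\ge0$, and put

$$q=1\quad(r=0),\qquad q=\tfrac12\,6^{-4r^2/\alpha^2}\quad(r>0).\tag{9}$$

Start with $V=\{1,\dots,N\}$. At trial $k$, let $\beta_k$ be any attainable bound computed from the past data and $p=p^{(k)}$.

*Step 1:* Say that $j\in V$ *supports* the pair $(U,y)$ if $\|y-f_j(U,p)\|<\Delta$. Define

$$M(U)=\{y:\text{ more than }(1-q/2)|V|\text{ indices support }(U,y)\}.\tag{10}$$

*Step 2:* Apply an input $U^{(k)}\in\mathcal B$ such that

$$\|y\|\le\min\{2\Delta,\ \beta_k(U^{(k)},y)\}\quad\text{for all }y\in M(U^{(k)}).\tag{11}$$

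*Step 3:* Remove from $V$ the indices that do not support $(U^{(k)},Y^{(k)})$.

The set $M(U)$ contains the outputs from which little would be learned. Condition (11) requires all of them to be acceptable. The main task is to prove that such an input exists.

## IV. Convergence of the Algorithm

### A. Convergence Result

Define

$$C(0,\alpha)=1,\qquad C(r,\alpha)=3\cdot6^{4r^2/\alpha^2}\quad(r>0).\tag{12}$$

*Theorem 1—Control Error Is Bounded by Prediction Error:* Let $r\ge0$, and assume A1) and A2). Then Step 2 is always feasible. For every task sequence, the inequality

$$\|Y^{(k)}\|\le\min\{2\Delta,\ \beta_k(U^{(k)},Y^{(k)})\}\tag{13}$$

holds on all but at most $C(r,\alpha)\log_2N$ trials.

*Remark 1:* Suppose that inputs in $\mathcal B$ always give $\|Y\|\le B$. For any continuous predictors $\hat f_k$ and every $T$, (8) and (13) give

$$\sum_{k\le T}\|Y^{(k)}\|^2\le\sum_{k\le T}\|Y^{(k)}-\hat f_k(U^{(k)})\|^2+B^2C(r,\alpha)\log_2N.\tag{14}$$

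A prediction guarantee valid for arbitrary input sequences therefore transfers to control with the same leading constant.

*Remark 2:* An infinite family satisfying A2) is handled by a finite net. For a bounded Lipschitz family with $d$ parameters, a net of fixed accuracy has $\log N$ of order $d$, up to a logarithmic factor. The parameters may enter nonlinearly.

*Remark 3:* We do not claim that Step 2 is computationally efficient. Condition A2) includes $f(U)=U-\phi(U)$ for any bounded continuous $\phi$. Even for $N=1$, the problem thus contains Brouwer fixed point computation, which can require exponentially many model evaluations [11].

### B. Proof of Theorem 1

For $r>0$, different models are effective on different subspaces. The next lemma supplies one subspace on which Borsuk's theorem can be used.

*Lemma 2—Common Subspace:* Let $E_j$, $j\in V$, be finitely many subspaces of $\mathbb R^{N_U}$ of codimension $r$. There is a subspace $E$ of codimension $r$ such that each unit vector $v\in E$ satisfies $\operatorname{dist}(v,E_j)\le\alpha$ for at least $q|V|$ indices $j$.

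These indices may depend on $v$. The proof is in the Appendix.

We first prove feasibility. Fix a trial and omit $p$. By A1), $V$ is nonempty. If some $M(U)$ is empty, that input satisfies (11). We may therefore assume that all these sets are nonempty. Take $E$ from Lemma 2.

Let $y\in M(U)$ and $y'\in M(U')$. By (10), fewer than $q|V|$ indices fail to support at least one of these two pairs. This has three consequences.

- **(a)** Each $M(U)$ has diameter at most $2\Delta$, since any two of its points have a common supporter.
- **(b)** The sets $M(U)$ are uniformly bounded on $\mathcal B$, and $\|y\|<b+\Delta$ on $M(0)$.
- **(c)** If $U\in E$, $\|U\|=R$, $t\in[0,1]$, $y\in M(U)$, and $y'\in M(-tU)$, then $\|y-y'\|>b+7\Delta$.

For (c), note that at least $q|V|$ models satisfy (6) at $U$. One of them supports both pairs.

Put $\bar\beta=\min\{2\Delta,\beta_k\}$. By (a), we can apply (7) to the closed convex hull of $M(U)$. This gives a point $z(U)$ in that hull with

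$$\|y-z(U)\|\le\bar\beta(U,y)\quad\text{for all }y\in M(U).\tag{15}$$

The mapping $z$ may be discontinuous, so we interpolate it. For each integer $i\ge1$, cover $\mathcal B\cap E$ by finitely many open balls of radius $1/i$ with centers $W_l\in\mathcal B\cap E$. Take a subordinate continuous partition of unity $\lambda_l$, and put

$$g_i(U)=\sum_l\lambda_l(U)\,z(W_l).$$

These mappings are continuous and, by (b), uniformly bounded. We claim that, along any subsequence,

$$U_i\to U,\quad g_i(U_i)\to\zeta\quad\Longrightarrow\quad\|y-\zeta\|\le\bar\beta(U,y)\ \text{ for all }y\in M(U).\tag{16}$$

Indeed, fix $y\in M(U)$. Support is defined by strict inequalities, so $y\in M(W)$ for all $W$ near $U$. For large $i$, this includes every center $W_l$ with $\lambda_l(U_i)>0$. By (15) and convexity, $\|y-g_i(U_i)\|$ is at most the largest value of $\bar\beta(W_l,y)$ over these centers. That value tends to $\bar\beta(U,y)$, which proves (16).

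Suppose that infinitely many $g_i$ have no zero. Since $\dim E=N_Y$, Lemma 1 gives $U_i\in E$ and $t_i\in[0,1]$ with

$$\|U_i\|=R,\qquad\|g_i(U_i)-g_i(-t_iU_i)\|\le\|g_i(0)\|.$$

Pass to a subsequence on which $U_i\to U$, $t_i\to t$, and these three values of $g_i$ converge to $\zeta,\zeta',\zeta_0$. Take $y\in M(U)$, $y'\in M(-tU)$, and $y_0\in M(0)$. By (16) and (b),

$$\|y-y'\|\le4\Delta+\|\zeta-\zeta'\|\le4\Delta+\|\zeta_0\|\le6\Delta+\|y_0\|<b+7\Delta.$$

This contradicts (c).

Thus all but finitely many $g_i$ have zeros. By (16) with $\zeta=0$, any limit point of these zeros satisfies (11). Step 2 is feasible.

It remains to count the exceptions. If (13) is violated, then $Y^{(k)}\notin M(U^{(k)})$, and Step 3 multiplies $|V|$ by at most $1-q/2$. The index $j_*$ is never removed. For $r=0$, there are therefore at most $\log_2N$ violations. For $r>0$, there are at most $(2/q)\ln N\le C(r,\alpha)\log_2N$. □

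## V. Optimality of the Bound

### A. Classification Result

Consider all finite families of continuous models that satisfy A2), in all dimensions with $N_U-N_Y=r$. For $r<0$, require also that every model have a zero in $\mathcal B$ for every task. Let $C_*(r,\alpha)$ be the infimum of the constants $C$ such that each family admits a deterministic algorithm with at most $C\log_2N$ failures on every run satisfying A1).

*Theorem 2—The Price of Redundancy:*

1. $C_*(0,\alpha)=1$.
2. For $r<0$, $C_*(r,\alpha)=\infty$. The required factor grows exponentially with $N_U$, even for models that are bi-Lipschitz with absolute constants.
3. For $r>0$, $C_*(r,\alpha)$ is finite. If $r\ge3$ and $\alpha\le1/110$, then
$$\tfrac13\,2^{\,r^2/(1100\alpha)^2}\le C_*(r,\alpha)\le3\cdot6^{4r^2/\alpha^2}.\tag{17}$$

The lower bounds hold without noise and with unrestricted inputs. Those in parts 2 and 3 also hold for the expected number of failures of randomized algorithms.

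The upper bounds follow from Theorem 1. For the lower bounds, we take $b=1$ and $\Delta=1/4$, so that every trial with $\|Y\|\ge1$ fails.

### B. Proof of Parts 1 and 2

Take $P$ tasks, a unit vector $v$, and the $2^P$ models $U-\epsilon_pv$ with $\epsilon\in\{-1,1\}^P$. Present each task once. Whatever input is applied, one of the two signs gives $\|Y\|\ge1$. This forces $P=\log_2N$ failures and proves part 1.

The other parts use a standard search argument.

*Lemma 3:* Let $\phi_1,\dots,\phi_Q$, $Q\ge2$, be continuous mappings satisfying A2). Suppose that there is a mapping $g$ with $\|g\|\ge1$ such that, at each input, at most one $\phi_i$ differs from $g$. Then, for every $P\ge1$, there is a family of $N=Q^P$ models on which every algorithm has a worst-case expected number of failures of at least

$$\frac{P(Q-1)}2\ \ge\ \frac{\sqrt Q}{3}\log_2N.\tag{18}$$

*Proof:* A model assigns one $\phi_i$ to each of $P$ tasks. Draw the true model uniformly, and present each task $Q-1$ times in succession.

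Fix a task, the random choices of the algorithm, and the mappings assigned to earlier tasks. Consider the inputs that the algorithm would apply to this task if all answers came from $g$. The first $l$ of them distinguish at most $l$ mappings from $g$. Hence the $l$th trial fails with probability at least $1-l/Q$. Summing gives the left side of (18). The inequality follows from $\sqrt Q-1/\sqrt Q\ge\ln Q$. □

For part 2, let $n=N_U$ be large and $Q=\lfloor e^{n/256}\rfloor$. There are unit vectors $v_1,\dots,v_Q$ with $|v_i^Tv_j|\le1/8$ for $i\ne j$. Indeed, for independent normalized random sign vectors, Hoeffding's inequality bounds the probability of any violation by $Q(Q-1)e^{-n/128}<1$. Put

$$\chi_i(U)=\max\{0,\,4v_i^TU-3\|U\|\},\qquad\phi_i(U)=\big(U-\chi_i(U)v_i,\ 1-\chi_i(U)\big).\tag{19}$$

Since $\|v_i+v_j\|\le3/2$ for $i\ne j$, at most one $\chi_i(U)$ is positive. Thus $g(U)=(U,1)$ meets the requirement of Lemma 3.

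We have $\phi_i(v_i)=0$, and $\phi_i$ is $(1+7\sqrt2)$-Lipschitz. Also $[\,I\ \ {-v_i}\,]\,\phi_i(U)=U-v_i$, so

$$\|\phi_i(U)-\phi_i(U')\|\ge\|U-U'\|/\sqrt2.$$

Hence A2) holds with $R=5$. Lemma 3 proves part 2 for $r=-1$. For $r<-1$, append zero outputs.

### C. Proof of Part 3

Put

$$m=\lfloor r/3\rfloor,\qquad\ell=\lfloor(110\alpha)^{-2}\rfloor,\qquad J=m\ell.$$

We construct $Q=2^{m^2\ell}$ mappings for Lemma 3. The idea is to fold an $r$-dimensional sphere along a tree with $Q$ leaves. For each leaf, some subspace of codimension $r$ will come close to the folded sphere only at that leaf and its antipode.

*Step 1—The Tree:* Take a rooted tree of depth $J$ in which every nonleaf node has $2^m$ children. Let $\mathcal T$ be the set of nonleaf nodes, and let $e_a$, $a\in\mathcal T$, be the standard basis of $\mathbb R^{\mathcal T}$.

Choose orthogonal subspaces $X_1,X_2\subset\mathbb R^r$ of dimensions $m$ and $2m$. Let $d_0,d_1,\dots$ run cyclically through an orthogonal basis of $X_1$ whose vectors have length two. Give each nonroot node $a$ a center $c_a\in X_2$ such that:

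- $\|c_a\|\le1/2$;
- the centers of siblings are at least $1/4$ apart;
- $c_a$ is orthogonal to the centers of its nearest $m-1$ ancestors, where these are defined.

The centers can be chosen from the root downward. The last requirement leaves a subspace of dimension at least $m$. By comparison of volumes, a maximal $1/4$-separated set in a ball of radius $1/2$ in that subspace has at least $2^m$ points.

*Step 2—The Folded Ball:* Let $D$ be the closed unit ball of $\mathbb R^r$. The *hole* of a node $a$ is the open ball of radius $1/10$ around $c_a$ in $\mathbb R^r$. The holes of siblings have disjoint closures in the interior of $D$.

For $a\in\mathcal T$ of depth $j$, we define $\Psi_a:D\to\mathbb R^r\times\mathbb R^{\mathcal T}$ by downward induction on $j$. Set

$$\Psi_a(s)=(d_j+s,\ e_a)\tag{20}$$

on all of $D$ if $j=J-1$, and outside the holes of the children of $a$ if $j<J-1$.

In the latter case, write a point in the hole of a child $a'$ as $s=c_{a'}+\varrho\nu$, with $\|\nu\|=1$. For $\varrho\le1/20$, put $\Psi_a(s)=\Psi_{a'}(20\varrho\nu)$. For $1/20\le\varrho\le1/10$, put $\tau=2-20\varrho$ and

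$$\Psi_a(s)=(1-\tau)\,(d_j+c_{a'}+\nu/10,\ e_a)+\tau\,(d_{j+1}+\nu,\ e_{a'}).\tag{21}$$

The pieces agree on their common boundaries, so $\Psi_a$ is continuous.

Let $a_0$ be the root. Define $\Psi(s)=\Psi_{a_0}(2s)$ for $\|s\|\le1/2$. For $s=\varrho\nu$ with $1/2\le\varrho\le1$, put $\tau=2-2\varrho$ and

$$\Psi(s)=(\nu+\tau d_0,\ \tau e_{a_0}).\tag{22}$$

Then $\Psi$ is continuous, $\|\Psi\|\le\sqrt{10}$, and $\Psi(\nu)=(\nu,0)$ on the boundary of $D$. Every value of $\Psi$ has one of the forms (20)–(22).

Under the successive rescalings, the hole of a leaf $\omega$ corresponds to an open ball $D_\omega\subset D$. These $Q$ balls are pairwise disjoint.

*Step 3—A Linear Map for Each Leaf:* Let $a_0,a_1,\dots,a_J=\omega$ be the path to a leaf. For $(\pi,\psi)\in\mathbb R^r\times\mathbb R^{\mathcal T}$, define

$$H_\omega(\pi,\psi)=\pi-\sum_{j=0}^{J-1}\psi_{a_j}\,(d_j+c_{a_{j+1}}).\tag{23}$$

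This map has rank $r$. The vectors $d_j+c_{a_{j+1}}$ have squared length at most $17/4$, and any $m$ consecutive ones are orthogonal. Splitting them into $\ell$ blocks in $H_\omega H_\omega^T$ gives the operator norm bound

$$\|H_\omega\|^2\le1+17\ell/4\le21\ell/4.\tag{24}$$

We claim that

$$\|H_\omega\Psi(s)\|\ge1/14\quad\text{for }s\in D\setminus D_\omega.\tag{25}$$

Consider first a value (20). If $a$ is off the path, its image is $d_j+s$, of norm at least one. If $a=a_j$, its image is $s-c_{a_{j+1}}$. This has norm at least $1/10$ outside the hole of $a_{j+1}$. Formula (20) is used inside that hole only when $j=J-1$, which is the excluded set $D_\omega$.

The image of a value (22) is $\nu-\tau c_{a_1}$, of norm at least $1/2$.

The image of a value (21) is $\lambda\nu+z$, where $\lambda=(1-\tau)/10+\tau\le1$. There are three cases.

- If $a$ and $a'$ are both on the path, then $z=-\tau c_{a_{j+2}}$. Hence $\lambda-\|z\|\ge1/10$.
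- If only $a$ is on the path, then $z=(1-\tau)(c_{a'}-c_{a_{j+1}})+\tau d_{j+1}$. The two terms are orthogonal, so $\|z\|\ge((1-\tau)/4+2\tau)/\sqrt2$. Hence $\|z\|-\lambda\ge1/(4\sqrt2)-1/10>1/14$.
- If neither is on the path, the component of $z$ in $X_1$ is $(1-\tau)d_j+\tau d_{j+1}$. Hence $\|z\|-\lambda\ge\sqrt2-1$.

This proves (25).

*Step 4—The Models:* Let $\chi_\omega(s)=\operatorname{dist}(s,\mathbb R^r\setminus D_\omega)$. Identify $D$ with the upper unit hemisphere of $\mathbb R^{r+1}$ by vertical projection. Both $\Psi$ and $\chi_\omega$ are odd on the equator. They therefore extend to continuous, odd, positively homogeneous mappings on $\mathbb R^{r+1}$, for which we keep the same names. At each $x\in\mathbb R^{r+1}$, at most one $\chi_\omega(x)$ is nonzero.

For $U=(x,\xi)$ with $\xi\in\mathbb R^r\times\mathbb R^{\mathcal T}$, define

$$\phi_\omega(U)=\big(1-\chi_\omega(x),\ \xi-\Psi(x)\big),\qquad E_\omega=\{(x,\xi):H_\omega\xi=0\}.\tag{26}$$

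There are $r$ more inputs than outputs, and $E_\omega$ has codimension $r$. The mapping $g(U)=(1,\xi-\Psi(x))$ meets the requirement of Lemma 3.

It remains to check A2). The mapping $h_\omega=\phi_\omega-\phi_\omega(0)$ is odd and homogeneous, so

$$\phi_\omega(U)-\phi_\omega(-tU)=(1+t)\,h_\omega(U).$$

Suppose that $h_\omega(U)=0$ with $U\ne0$. Then $\xi=\Psi(x)$, $\chi_\omega(x)=0$, and $\|U\|\le\sqrt{11}\,\|x\|$. By (24) and (25),

$$\operatorname{dist}(U,E_\omega)\ge\frac{\|H_\omega\xi\|}{\|H_\omega\|}\ge\frac{\|U\|}{14\sqrt{231\ell/4}}>\frac{\|U\|}{110\sqrt\ell}\ge\alpha\|U\|.$$

Thus $\|h_\omega\|$ has a positive minimum on the compact set of unit vectors within distance $\alpha$ of $E_\omega$. By homogeneity, (6) holds for all $\omega$ once $R$ is large.

Finally, $m\ge r/5$ and $\ell\ge\frac12(110\alpha)^{-2}$, so $m^2\ell/2\ge r^2/(1100\alpha)^2$. Lemma 3 gives (17). □

*Remark 4:* The models (26) have large dimensions and large Lipschitz constants. Exponential dependence on $r$ occurs without either. With $\chi_i$ from (19) and $n=r+1$, the scalar models $1-\chi_i(U)+\chi_i(-U)$ are $14$-Lipschitz and satisfy A2) with $E_i=\mathbb Rv_i$ and $\alpha=1/2$. Lemma 3 applies to them with $g=1$.

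*Remark 5:* Even for $r=0$, A2) cannot be replaced by the assumption that the models have nonzero degree. Take $Q$ disjoint arcs of the unit circle and a unit vector $v$. Let $\gamma_i$ map the $i$th arc once around the circle and send all other points to $v$. The models $v+\|U\|\gamma_i(U/\|U\|)$ are proper and have degree one. Yet the search argument of Lemma 3 applies with $g(U)=(1+\|U\|)v$, for arbitrarily large $Q$.

## VI. Application to Adaptive Feedback Control

Theorem 1 allows the next task to depend on the last output, so the task can be the state of a dynamical system. Logarithmic regret is classical for linear self-tuning regulators with stochastic noise [10]. We now obtain it for a class of nonaffine, nonlinearly parameterized systems with unknown control directions.

### A. Regulation Problem

Consider the fully actuated system with measured state

$$x_{k+1}=F_{\theta_*}(u_k,x_k)+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^{n+r},\quad r\ge0.\tag{27}$$

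The parameter $\theta_*\in[0,1]^d$ is unknown. The disturbance has a known bound, and units are chosen so that $\|w_k\|\le1$. We assume the following for all $\theta,\theta',x,u$, with known $L\ge1$, $\sigma>0$, and $\alpha$.

- **B1)** $F_\theta$ is continuous in $u$, and
$$\|F_\theta(u,x)\|\le L(1+\|x\|+\|u\|),$$
$$\|F_\theta(u,x)-F_{\theta'}(u,x)\|\le L(1+\|x\|+\|u\|)\,\|\theta-\theta'\|_\infty.$$

- **B2)** There is an $n$-dimensional subspace $E_\theta(x)$ such that
$$\|F_\theta(u,x)-F_\theta(-tu,x)\|\ge\sigma\|u\|-L(1+\|x\|)$$
whenever $\operatorname{dist}(u,E_\theta(x))\le\alpha\|u\|$ and $0\le t\le1$.

A controller that knew $\theta_*$ could achieve $x_{k+1}=w_k$. We measure regret against that controller.

*Theorem 3—Adaptive Regulation:* Under B1) and B2), there is a deterministic causal controller with the following property. For every $\theta_*$, every initial state, and every disturbance sequence with $\|w_k\|\le1$, the states and inputs are bounded, and for all $T\ge1$,

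$$\sum_{k=1}^T\|x_{k+1}\|^2\le\sum_{k=1}^T\|w_k\|^2+32\,d\ln T+c.\tag{28}$$

The constant $c$ depends only on $d,L,\sigma,r,\alpha$, and $\|x_1\|$.

### B. Proof of Theorem 3

For the task $x$, put

$$s=\max\{8,\|x\|\},\qquad\Delta=s/4,\qquad b=2Ls,\qquad R=7Ls/\sigma.$$

Then $\sigma R-L(1+\|x\|)\ge5Ls\ge b+9\Delta$, so every $F_\theta$ satisfies A2).

Let $A=1+L(2+7L/\sigma)$. On $\mathcal B$, we have $L(1+\|x\|+\|u\|)\le(A-1)s$. Divide $[0,1]^d$ into $N=\lceil4A\rceil^d$ equal cubes and use their centers as models. The center nearest to $\theta_*$ has modeling error less than $s/8$. Since $\|w_k\|\le s/8$, A1) holds.

Run the algorithm of Section III with the bounds $\beta_k$ defined below. Call a step *exceptional* if it violates (13). There are at most $n_e=C(r,\alpha)\log_2N$ such steps.

At every step, $s_{k+1}\le As_k$. At a nonexceptional step, $\|x_{k+1}\|\le s_k/2$, so $s_{k+1}\le\max\{8,s_k/2\}$. Hence $s_k\le S:=A^{n_e}s_1$ for all $k$, which bounds the states and inputs.

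Let $I=\{k:s_k=8\}$. A run of consecutive nonexceptional steps contains at most $\log_2S$ steps outside $I$. The steps that are exceptional or outside $I$ therefore contribute at most

$$S^2\big(n_e+(n_e+1)\log_2S\big)\tag{29}$$

to the left side of (28).

For $k\notin I$, take $\beta_k=2\Delta$. For $k\in I$, where $\Delta=2$, we use exponential weights [4, Ch. 3]. Let $\mu_k$ be the probability measure on $[0,1]^d$ with density proportional to

$$\exp\Big(-\tfrac1{32}\sum_{i\in I,\ i<k}\|x_{i+1}-F_\theta(u_i,x_i)\|^2\Big),$$

and define

$$\beta_k(u,y)^2=-32\ln\int e^{-\|y-F_\theta(u,x_k)\|^2/32}\,d\mu_k(\theta).\tag{30}$$

This bound is continuous in $u$. To see that it is attainable, let $K$ be compact and convex with diameter at most four, and let $\Pi_K$ be the projection onto $K$. Put $z=\int\Pi_KF_\theta(u,x_k)\,d\mu_k$. The function $e^{-\|v\|^2/32}$ is concave on $\|v\|\le4$. For $y\in K$, Jensen's inequality and the projection inequality give

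$$e^{-\|y-z\|^2/32}\ge\int e^{-\|y-\Pi_KF_\theta\|^2/32}\,d\mu_k\ge\int e^{-\|y-F_\theta\|^2/32}\,d\mu_k,$$

which is (7).

The terms (30) telescope:

$$\sum_{k\in I,\ k\le T}\beta_k(u_k,x_{k+1})^2=-32\ln\int_{[0,1]^d}\exp\Big(-\tfrac1{32}\sum_{k\in I,\ k\le T}\|x_{k+1}-F_\theta(u_k,x_k)\|^2\Big)d\theta.$$

Restrict the integral to a cube of side $1/(8AT)$ containing $\theta_*$. On that cube, each error is at most $\|w_k\|+1/T$. The sum is therefore at most

$$\sum_{k\le T}\|w_k\|^2+3+32\,d\ln(8AT).$$

At nonexceptional steps in $I$, (13) gives $\|x_{k+1}\|\le\beta_k(u_k,x_{k+1})$. Adding (29) proves (28). □

## VII. Conclusions

Under an antipodal condition, a system with at least as many inputs as outputs can be learned from an arbitrary task sequence, without excitation or a good initial estimate. Apart from a number of trials logarithmic in the size of a coarse model family, control is as accurate as prediction. The factor multiplying that logarithm is one for square systems. For $r\ge3$ redundant inputs and small $\alpha$, its worst-case value is $2^{\Theta(r^2/\alpha^2)}$. A single extra output rules out any dimension-independent factor.

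We have not determined the sharp dependence on $\alpha$ for $r=1,2$. For families with bounded $L/\sigma$ in the second example of Section III-A, the exponent is only located between orders $r$ and $r^2$. Problems with a nonzero optimal residual are not covered.

## Appendix

*Proof of Lemma 2:* For $r=0$, take the whole space. For $r>0$, we combine the perceptron potential [19] with repeated passage to a large subfamily, a device also used in stable regularity lemmas [16].

Let $H_j$ be an $r\times N_U$ matrix with orthonormal rows and kernel $E_j$. Then $\operatorname{dist}(v,E_j)=\|H_jv\|$, and the Frobenius norm satisfies $\|H_j\|_F^2=r$. Let $\mathcal N$ be a maximal $1$-separated subset of the unit sphere of $\mathbb R^r$. By comparison of volumes, $|\mathcal N|\le3^r$. Every unit vector has inner product at least $1/2$ with some element of $\mathcal N$.

Start with $H=0$ and $V'=V$. Suppose that some unit vector $v\in\ker H$ has $\|H_jv\|>\alpha$ for more than half of the indices in $V'$. Then some $u\in\mathcal N$ satisfies $u^TH_jv>\alpha/2$ for at least

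$$|V'|/(2\cdot3^r)\ge6^{-r}|V'|$$

indices. Keep only these indices, and replace $H$ by $H'=H+(\alpha/2)uv^T$. Since $Hv=0$, each retained index satisfies

$$\|H_j-H'\|_F^2=\|H_j-H\|_F^2-\alpha\,u^TH_jv+\alpha^2/4\le\|H_j-H\|_F^2-\alpha^2/4.$$

The set $V'$ stays nonempty, so this operation can be repeated at most $4r/\alpha^2$ times.

When it is no longer possible, $|V'|\ge6^{-4r^2/\alpha^2}|V|=2q|V|$. Every unit vector in $\ker H$ is then within distance $\alpha$ of $E_j$ for at least half of the indices in $V'$. Since $H$ has $r$ rows, its kernel contains a subspace $E$ of codimension $r$. □

## References

[1] E. W. Aboaf, C. G. Atkeson, and D. J. Reinkensmeyer, "Task-level robot learning," in *Proc. IEEE Int. Conf. Robotics Automation*, 1988.

[2] A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov, "A conversion theorem and minimax optimality for continuum contextual bandits," arXiv:2406.05714.

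[3] K. Amin, M. Kearns, and U. Syed, "Bandits, query learning, and the haystack dimension," in *Proc. Conf. Learning Theory*, 2011.

[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games.* Cambridge Univ. Press, 2006.

[5] K. Deimling, *Nonlinear Functional Analysis.* Berlin: Springer, 1985.

[6] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[7] S. Gao, D. Shen, and A. Tayebi, "Robust adaptive learning control for a class of non-affine nonlinear systems," arXiv:2602.00968, 2026.

[8] G. C. Goodwin, P. J. Ramadge, and P. E. Caines, "Discrete-time multivariable adaptive control," *IEEE Trans. Automat. Contr.*, vol. 25, no. 3, pp. 449–456, 1980.

[9] D. Gorinevsky, "An approach to parametric nonlinear least square optimization and application to task-level learning control," *IEEE Trans. Automat. Contr.*, vol. 42, no. 7, 1997.

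[10] L. Guo, "Convergence and logarithm laws of self-tuning regulators," *Automatica*, vol. 31, no. 3, pp. 435–450, 1995.

[11] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, pp. 379–416, 1989.

[12] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," arXiv:2103.11055, 2021.

[13] M. I. Jordan and D. E. Rumelhart, "Forward models: Supervised learning with a distal teacher," *Cognitive Sci.*, vol. 16, pp. 307–354, 1992.

[14] H. Li, "Adaptive control for general nonlinear stochastic systems," arXiv:2610.35182, 2026.

[15] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

[16] M. Malliaris and S. Shelah, "Regularity lemmas for stable graphs," *Trans. Amer. Math. Soc.*, vol. 366, pp. 1551–1585, 2014.

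[17] J. Matoušek, *Using the Borsuk–Ulam Theorem.* Berlin: Springer, 2003.

[18] M. Muehlebach, Z. He, and M. I. Jordan, "The sample complexity of online reinforcement learning: A multi-model perspective," arXiv:2501.15910.

[19] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Mathematical Theory of Automata*, 1962, pp. 615–622.

[20] R. D. Nowak, "The geometry of generalized binary search," *IEEE Trans. Inform. Theory*, vol. 57, no. 12, pp. 7893–7906, 2011.

[21] T. D. Sanger, "Failure of motor learning for large initial errors," *Neural Computation*, vol. 16, 2004.
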